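# Critical Points and Local Minima of Shallow Quadratic Networks with Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study teacher-student problems for quadratic networks of width $r$ with $n$ centered i.i.d. inputs. For Gaussian inputs, an Eckart-Young Theorem of Arjevani, Bruna, Kileel, Polak and Trager lists the $\binom nr$ critical points and their indices. We extend it, for diagonal teachers, to every kurtosis for which the loss is a squared norm. We then count critical points for arbitrary teachers. As soon as the kurtosis differs from its Gaussian value, the maximal number of nondegenerate critical points is $(2m+1)^{(1+o(1))n}$, where $m=\min(r,n-r)$. Exponential growth was previously shown for width one and kurtosis at least $10n$. Finally, when $r/n$ tends to a constant in $(0,1)$, the maximal number of local minima is $n^{\Theta(n)}$, against at most $r+1$ for Gaussian inputs.

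## 1 Introduction

Many results on the loss landscapes of neural networks assume Gaussian data, whose symmetry makes exact calculations possible. It is therefore important to know which conclusions survive a small change in the distribution. Quadratic networks are a good test case, because their loss depends on the data only through its fourth moments.

In this paper, a student
$$f(x)=\sum_{i=1}^r\alpha_i(w_i\cdot x)^2=x^TSx$$
is trained to fit a teacher $x^TTx$. The coordinates of $x\in\mathbb R^n$ are i.i.d., centered and scaled to unit variance, with *excess kurtosis* $\kappa=\mathbb E[x_i^4]-3$. The population loss is ([2, Proposition 33], see also [7])
$$h_T(S)=\|S-T\|_\kappa^2,\qquad \|X\|_\kappa^2=2\operatorname{tr}(X^2)+(\operatorname{tr}X)^2+\kappa\sum_iX_{ii}^2. \tag{1}$$
We assume $\kappa>-2$, so that (1) is a norm. This excludes only uniform random signs.

Arjevani, Bruna, Kileel, Polak and Trager [2, Theorem 36] determined all critical points of rank $r$ and their indices when $\kappa=0$, following work of Helmke and Shayman [9] on the Frobenius norm. A generic teacher then has $\binom nr$ critical points. They also found distributions and diagonal teachers with $(3^n-1)/2$ critical points of rank one [2, Theorem 37]. That proof requires $\kappa\ge10n-3$, so it covers no fixed distribution in all dimensions. It leaves open what happens at higher width or near the Gaussian distribution.

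Other norms have been studied through the Euclidean distance degree [5, 11, 14]. Weighted low-rank approximation is NP-hard [8], and a suitably designed matrix completion problem has $2^{n-2r}-1$ spurious local minima [16]. Those hard instances are built by choosing the weights. Here the norm is fixed by the single number $\kappa$, and only the teacher varies.

We first prove an Eckart-Young Theorem for all $\kappa$ and $r$ that contains both results of [2]. We then show that every nonzero $\kappa$, however small, produces the same growth in the number of critical points, and we determine its rate.

**Summary of main results.** Let $1\le r\le n-1$ and $m=\min(r,n-r)$. Write $N_\kappa(n,r)$ for the largest number of nondegenerate critical points of $h_T$ on the matrices of rank $r$, over all teachers $T$. Write $M_\kappa(n,r)$ for the largest number of nondegenerate local minima. By [2], $N_0(n,r)=\binom nr$ and $M_0(n,r)\le r+1$.

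- **An Eckart-Young Theorem for every kurtosis:** For each diagonal teacher, we describe all critical points, with the index and nullity of their Hessians (Theorem 2).
- **Sharp count of critical points:** For every $\kappa\ne0$ and every width, $N_\kappa(n,r)=(2m+1)^{(1+o(1))n}$. If $m=1$, it equals $(3^n-1)/2$ (Theorem 5).
- **Superexponentially many local minima:** For every $\kappa\neq0$, $M_\kappa(n,r)=n^{\Theta(n)}$ when $m$ is proportional to $n$. For $\kappa>0$, $M_\kappa(n,r)=(2m+1)^{\Theta(n)}$ at every width (Theorem 8).

**Notation and preliminaries.** We write $\mathcal S(r;n)$ for the manifold of real symmetric $n\times n$ matrices of rank $r$. Inner products and norms without a subscript are Euclidean or Frobenius. The vector of diagonal entries of $X$ is $d(X)$, and $S^+$ is the pseudoinverse of $S$. Set
$$G_\kappa X=2X+(\operatorname{tr}X)I+\kappa\operatorname{diag}(d(X)),$$
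so that $\|X\|_\kappa^2=\langle X,G_\kappa X\rangle$. Since $G_\kappa$ is invertible, the sum of $\|S\|_\kappa^2$ and any affine function of $S$ equals some $h_T$, up to a constant.

We use two standard facts. Nondegenerate critical points persist under small changes of the teacher. For any inner product and almost every teacher, all critical points of the squared distance on $\mathcal S(r;n)$ are nondegenerate [12, §6].

## 2 An Eckart-Young Theorem for I.I.D. Data

**Section overview.** We compute the Hessian of a quadratic loss on $\mathcal S(r;n)$ and apply the formula to diagonal teachers. Their critical students are direct sums of scaled projections.

### 2.1 Critical points of quadratic losses

The first claim below is a case of [2, Proposition 30].

**Lemma 1.** *Let $G$ be a self-adjoint operator on symmetric matrices, $h(S)=\langle S,GS\rangle-2\langle A,S\rangle$ and $Z=A-GS$. Then $S\in\mathcal S(r;n)$ is critical for $h|_{\mathcal S(r;n)}$ if and only if $ZS=0$. In that case, half of the Hessian is*
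$$H(X)=\langle X,GX\rangle-2\langle Z,XS^+X\rangle,$$
*on the tangent space of symmetric $X$ that vanish on $\ker S\times\ker S$.*

*Proof.* In an orthonormal basis where $S=\Lambda\oplus0$, use the chart
$$(R,Q)\mapsto\begin{pmatrix}\Lambda+R&Q^T\\ Q&Q(\Lambda+R)^{-1}Q^T\end{pmatrix}. \tag{2}$$
Substitute it into $h(S+\Delta)-h(S)=\langle\Delta,G\Delta\rangle-2\langle Z,\Delta\rangle$. The linear terms vanish exactly when $Z$ is supported on the lower right block. The quadratic terms are $H$. ∎

### 2.2 Diagonal teachers

Let $T=\operatorname{diag}(t)$. Then $G_\kappa T=\operatorname{diag}(a)$, where $a_i=(2+\kappa)t_i+\sum_jt_j$.

A *ranked partition* is a partition $\pi$ of $\{1,\dots,n\}$ with integers $0\le\rho_B\le|B|$, for $B\in\pi$, whose sum is $r$. Let $\bar a_B$ be the mean of $a$ over $B$. Define numbers $\lambda_B$ and $\tau$ by
$$\Big(2+\kappa\frac{\rho_B}{|B|}\Big)\lambda_B=\bar a_B-\tau,\qquad \tau=\sum_{B\in\pi}\rho_B\lambda_B. \tag{3}$$
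The coefficients on the left are positive, so eliminating the $\lambda_B$ shows that (3) has a unique solution.

The *graph* of a symmetric matrix $P$ has an edge $ij$ when $P_{ij}\neq0$. We call $P$ *irreducible* if its graph is connected. Every $1\times1$ matrix is irreducible.

**Theorem 2 (Eckart-Young Theorem for i.i.d. data).** *Let $\kappa>-2$ and let $T$ be diagonal.*

- *The critical points of $h_T$ on $\mathcal S(r;n)$ are exactly the matrices $S=\bigoplus_{B\in\pi}\lambda_BP_B$. Here $(\pi,\rho)$ is a ranked partition with $\lambda_B\ne0$ whenever $\rho_B>0$, and $P_B$ is an irreducible orthogonal projection of rank $\rho_B$ on $\mathbb R^B$ such that*
$$\kappa\lambda_B\Big((P_B)_{ii}-\frac{\rho_B}{|B|}\Big)=a_i-\bar a_B\qquad(i\in B). \tag{4}$$
*These data are determined by $S$.*
- *The Hessian at $S$ has*
$$\operatorname{index}(S)=\sum_{\rho_B>0,\ \lambda_C/\lambda_B>1}\rho_B(|C|-\rho_C)+\mathbf 1_{\kappa<0}\,(n-|\pi|),$$
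$$\operatorname{nullity}(S)=\sum_{\lambda_B=\lambda_C}\rho_B(|C|-\rho_C)-\mathbf 1_{\kappa\ne0}\,(n-|\pi|).$$
*The sums run over ordered pairs of blocks $(B,C)$, with $B=C$ allowed.*

Similar splittings occur at critical points of frame potentials [3, 4] and of the squared norm of a moment map [10]. The surjectivity argument in the proof goes back to the study of tight frames in [6].

*Proof.* For a student $S$, put $\tau=\operatorname{tr}S$ and $D=\operatorname{diag}(a-\kappa d(S))-\tau I$. In Lemma 1 we have $Z=D-2S$, so $S$ is critical if and only if $DS=2S^2$.

Suppose this holds. Then $DS$ is symmetric, so $D$ commutes with $S$. Hence $D$ is constant, say equal to $2\lambda_B$, on each component $B$ of the graph of $S$. The corresponding block satisfies $S_B^2=\lambda_BS_B$. Thus $S_B=\lambda_BP_B$ for an irreducible orthogonal projection $P_B$, where we take $P_B=0$ if $S_B=0$. The definition of $D$ becomes
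$$a_i=\tau+2\lambda_B+\kappa\lambda_B(P_B)_{ii}\qquad(i\in B). \tag{5}$$
Averaging over $B$ gives (3), and subtracting the average gives (4). Conversely, (3) and (4) imply (5), and therefore $DS=2S^2$.

For the Hessian, note that $Z=\bigoplus 2\lambda_B(I-P_B)$. Choose an orthonormal eigenbasis for each $P_B$, and use the coordinates $u^TXw$ for a tangent vector $X$. Coordinates that join different blocks do not affect $d(X)$, so each splits off from $H$ as a square. Its coefficient is $4$ if $u$ and $w$ both lie in the range of $S$. It is $4(1-\lambda_C/\lambda_B)$ if $u\in\operatorname{im}P_B$ and $w\in\ker P_C$. This accounts for the terms with $B\ne C$.

Write each diagonal block of $X$ as $R_B+Q_B$. Here $R_B$ is supported on $\operatorname{im}P_B$, and $Q_B$ exchanges $\operatorname{im}P_B$ and $\ker P_B$. The terms $\|Q_B\|^2$ cancel in $H$. Write
$$d(R_B+Q_B)=\frac{\operatorname{tr}R_B}{|B|}\mathbf 1+\delta_B,\qquad\delta_B\perp\mathbf 1.$$
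The rest of $H$ is then
$$\sum_B\Big(2\|R_B\|^2+\kappa\frac{(\operatorname{tr}R_B)^2}{|B|}\Big)+\Big(\sum_B\operatorname{tr}R_B\Big)^2+\kappa\sum_B\|\delta_B\|^2.$$
The first two terms are positive definite in the $R_B$, because $(\operatorname{tr}R_B)^2\le|B|\,\|R_B\|^2$ and $\kappa>-2$.

A vector $y$ is orthogonal to every $d(Q_B)$ exactly when $\operatorname{diag}(y)$ commutes with $P_B$. By irreducibility, this means that $y$ is constant. So $Q_B\mapsto d(Q_B)$ maps a space of dimension $\rho_B(|B|-\rho_B)$ onto $\mathbf 1^\perp$. The $\delta_B$ therefore supply $n-|\pi|$ coordinates independent of the $R_B$, each with coefficient $\kappa$. The remaining $\sum_B\rho_B(|B|-\rho_B)-(n-|\pi|)$ directions are null. ∎

**Example 3.** Let $\kappa=0$. The norm is rotation invariant, so every teacher may be taken diagonal. If the $t_i$ are distinct, then (4) forces all blocks to be singletons. With $\mathcal I=\{i:\rho_{\{i\}}=1\}$, equation (3) gives
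$$\lambda_{\{i\}}=t_i+\frac1{r+2}\sum_{j\notin\mathcal I}t_j,$$
and we recover [2, Theorem 36]. If the index is zero, then $\mathcal I$ consists of the $k$ largest and the $r-k$ smallest $t_i$, for some $k$. Hence $M_0(n,r)\le r+1$.

**Remark 4.** For rational $\kappa>0$, finding the best student of a non-diagonal teacher is NP-hard, already for $r=1$. Given $0\ne q\in\mathbb Z^n$, let $A=(3n+\kappa)I-qq^T/\|q\|^2$. The function $\|S\|_\kappa^2-2\langle A,S\rangle+n(3n+\kappa)$ is positive at $S=-vv^T$. At $S=vv^T$ it equals
$$3(\|v\|^2-n)^2+\kappa\sum_i(v_i^2-1)^2+2(q\cdot v)^2/\|q\|^2.$$
Its minimum is zero exactly when $q\cdot v=0$ for some $v\in\{\pm1\}^n$, which is the Partition problem.

## 3 The Number of Critical Points

**Section overview.** We determine the growth of $N_\kappa(n,r)$. The lower bound comes from teachers close to the identity. The upper bound holds for all teachers and uses the fact that $G_\kappa$ is scalar on matrices with zero diagonal.

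**Theorem 5.** *Let $\kappa>-2$ and $\kappa\ne0$. For every $1\le k\le m$,*
$$\max\{(2m+1)^{n-m},\ (2k+1)^{n-2k}\}\ \le\ N_\kappa(n,r)\ \le\ (2m+1)^n\,\frac{(2n+1)^m}{2^m\,m!}.$$
*Consequently $N_\kappa(n,r)=(2m+1)^{(1+o(1))n}$ as $n\to\infty$, uniformly in $r$ and $\kappa$. If $m=1$, then $N_\kappa(n,r)=(3^n-1)/2$.*

### 3.1 Teachers near the identity

Call a ranked partition *rigid* if $\rho_B\in\{1,|B|-1\}$ for every block. In particular, singletons may have rank $0$ or $1$. Let $E(n,r)$ be the sum of $2^{n-|\pi|}$ over the rigid ranked partitions of total rank $r$.

**Proposition 6.** *If $\kappa\neq0$, then a generic diagonal teacher close to $I$ has at least $E(n,r)$ nondegenerate critical points on $\mathcal S(r;n)$.*

*Proof.* At $T=I$, all $\bar a_B$ equal the same positive number. By (3), the $\lambda_B$ have a common sign. This sign is positive, since otherwise $\tau\le0$ and $\bar a_B-\tau>0$. Positivity persists near $I$. For each ranked partition, the linear map $t\mapsto(\lambda_B)_B$ is onto. The $\lambda_B$ are thus distinct for $t$ outside finitely many hyperplanes.

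Fix a rigid ranked partition. Condition (4) is automatic on singletons. On any other block it prescribes a diagonal with sum $\rho_B$, whose entries lie in $(0,1)$ when $T$ is close to $I$.

The rank-one projections with a given positive diagonal $p$ are the matrices $vv^T$ with $v_i=\pm\sqrt{p_i}$. There are $2^{|B|-1}$ of them, all irreducible. Passing to $I-P_B$ gives the same count for rank $|B|-1$. We obtain $2^{n-|\pi|}$ critical points, each of nullity $\sum_B(|B|-1)-(n-|\pi|)=0$. ∎

### 3.2 Arbitrary teachers

We use the multihomogeneous Bézout theorem [13]. Consider a square polynomial system whose variables form groups of sizes $k_l$, and suppose equation $i$ has degree at most $d_{il}$ in group $l$. The number of isolated complex solutions is then at most the coefficient of $\prod_l\xi_l^{k_l}$ in $\prod_i\sum_ld_{il}\xi_l$.

**Proposition 7.** *Let $GX=\alpha X+\operatorname{diag}(C\,d(X))$ be positive definite, where $C$ is a symmetric matrix. For any $A$, the function $h(S)=\langle S,GS\rangle-2\langle A,S\rangle$ has at most*
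$$(2r+1)^n(2n+1)^r/(2^rr!)$$
*nondegenerate critical points on $\mathcal S(r;n)$, and at most $(3^n-1)/2$ if $r=1$. Both bounds also hold with $n-r$ in place of $r$.*

*Proof.* The pairs $(S,Z)$ with $S\in\mathcal S(r;n)$ and $ZS=0$ form a manifold of dimension $\binom{n+1}2$. Those for which $S$ has a repeated nonzero eigenvalue, or $\operatorname{rk}Z<n-r$, form a semialgebraic subset of smaller dimension. Its image under $(S,Z)\mapsto GS+Z$ has measure zero. Any finite set of nondegenerate critical points persists under perturbation. We may therefore assume that $A$ avoids this image and is invertible.

Let $S$ be a nondegenerate critical point. Write $S=\sum_{j=1}^ru_ju_j^T$, where $u_j\in\mathbb C^n$ is a real unit eigenvector multiplied by a square root of its eigenvalue. There are $2^rr!$ such representations. By Lemma 1, each gives a solution $(u,y,z)\in\mathbb C^{nr}\times\mathbb C^n\times\mathbb C^r$ of
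$$(A-\operatorname{diag}y)u_j=z_ju_j,\qquad y=C\,d\Big(\sum_ju_ju_j^T\Big),\qquad z_j=\alpha\,u_j^Tu_j. \tag{6}$$

We claim that these solutions are isolated. Since $\alpha>0$, a nearby solution $(u',y',z')$ has distinct $z'_j$. The matrix $A-\operatorname{diag}y'$ is symmetric, so $u_j'^Tu_k'=0$ for $j\ne k$. Hence $S'=\sum u_j'u_j'^T$ satisfies $\alpha S'u_j'=z_j'u_j'$ and $(A-GS')S'=0$.

Thus $S'$ is a critical point of $h$ in the complexification of the chart (2). The Hessian at $S$ is invertible, so $S'=S$. The nonzero eigenvalues of $S$ are simple, so $Su_j'=(u_j'^Tu_j')u_j'$ forces $u_j'=u_j$ for nearby solutions. This proves the claim.

Now put all entries of $u$ in one group, and each $y_i$ and $z_j$ in a group of its own. The Bézout number of (6) is the coefficient of $\xi^{nr}\prod_i\theta_i\prod_j\zeta_j$ in
$$\prod_{i,j}(\xi+\theta_i+\zeta_j)\prod_i(2\xi+\theta_i)\prod_j(2\xi+\zeta_j).$$
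The variable $\theta_i$ is taken either from $2\xi+\theta_i$ or from one of $r$ factors in the first product. In the latter case $2\xi+\theta_i$ contributes a factor $2$. These choices have total weight $2r+1$. Likewise, the choices for $\zeta_j$ have total weight $2n+1$. Ignoring conflicts between choices, the coefficient is at most $(2r+1)^n(2n+1)^r$. Dividing by $2^rr!$ gives the first bound.

If $r=1$, eliminating $y$ and $z$ leaves $n$ cubic equations in $u$. The solution $u=0$ is isolated because $A$ is invertible. At most $3^n-1$ isolated solutions remain, which gives the second bound.

The last claim follows from the duality for distance functions in [5, §5]. Put $T=G^{-1}A$. If $S$ is critical, then $Z=A-GS$ has rank $n-r$ and $(T-G^{-1}Z)Z=SZ=0$. So $S\mapsto Z$ injects the critical points of $h$ into those of
$$\langle Z,G^{-1}Z\rangle-2\langle T,Z\rangle\quad\text{on }\mathcal S(n-r;n).$$
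For almost every $A$, the latter are all nondegenerate. The operator $G^{-1}$ has the same form as $G$, since it acts by $\alpha^{-1}$ off the diagonal and by $(\alpha I+C)^{-1}$ on it. The bounds just proved therefore apply. ∎

*Proof of Theorem 5.* The upper bounds are Proposition 7 for $G=G_\kappa$. For the lower bounds we estimate $E(n,r)$.

Replacing $\rho_B$ by $|B|-\rho_B$ shows that $E(n,r)=E(n,n-r)$. We also have
$$E(n,1)=\sum_{j\ge1}\binom nj2^{j-1}=\frac{3^n-1}2.$$
Next, place $1,\dots,k$ in different blocks of rank one. Each other index may join one of these, with weight $2$, or form a singleton of rank zero. This gives $E(n,k)\ge(2k+1)^{n-k}$, and the case $k=m$ is the first lower bound. Partitioning the first $m$ and the last $n-m$ indices separately gives the second:
$$E(n,m)\ge E(m,m-k)\,E(n-m,k)=E(m,k)\,E(n-m,k)\ge(2k+1)^{n-2k}.$$

For the asymptotic formula, note that $(2n+1)^m/(2^mm!)\le\min\{(n+1)^m,e^{n+1}\}$. If $m\le n/\log^2n$, this factor is $e^{o(n)}$ and the first lower bound suffices. Otherwise $\log(2m+1)\sim\log n$, so the factor is $(2m+1)^{o(n)}$. The second lower bound with $k=\lfloor n/\log^2n\rfloor$ is then $n^{(1-o(1))n}$. ∎

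## 4 The Number of Local Minima

**Section overview.** A large critical set could consist mostly of saddles. We show that the number of local minima can also be superexponential. We construct teachers with many identical components, each of which has many stable states.

**Theorem 8.**

1. *If $\kappa>0$, then $M_\kappa(n,r)\ge2^{n-m}$, and for $m\ge2$,*
$$M_\kappa(n,r)\ge2^{-n}(m-1)^{\lfloor(n-m)/4\rfloor}. \tag{7}$$
*Hence $M_\kappa(n,r)=(2m+1)^{\Theta(n)}$ at every width, with absolute implied constants.*
2. *If $-2<\kappa<0$, then $M_\kappa(n,r)\ge\binom nr$ and*
$$M_\kappa(n,r)\ge b!,\qquad b=\min\{r,\lfloor(n-r)/4\rfloor\}. \tag{8}$$

*In particular, if $\kappa\ne0$ and $r/n$ stays bounded away from $0$ and $1$, then $M_\kappa(n,r)=n^{\Theta(n)}$.*

*Proof.* We prove (7) and (8) in the appendix. For the other lower bounds, we choose $\lambda_B$ and $P_B$ freely, define the teacher by (5), and apply Theorem 2.

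Let $\kappa>0$. Take one block of size $n-r+1$ and rank one with $\lambda_B=1$, and singletons of rank one with $\lambda_B=2$. The index and nullity vanish. Conjugating by diagonal sign matrices gives $2^{n-r}$ minima for the same teacher, all positive semidefinite. Similarly, take one block of size $r+1$ and rank $r$ with $\lambda_B=2$, and singletons of rank zero with $\lambda_B=1$. This gives $2^r$ minima.

Let $\kappa<0$. Take only singletons, with $\lambda_B=1/(2+\kappa\rho_B)$. All $\binom nr$ choices of $\rho$ give the same teacher, and again the index and nullity vanish.

Theorem 5 gives $M_\kappa\le N_\kappa\le(2m+1)^{3n}$. For $\kappa>0$, the two lower bounds give $M_\kappa\ge2^{n/2}$ and, if $m\ge2$, $M_\kappa^3\ge(m-1)^{\lfloor n/8\rfloor}$. These estimates and (8) imply the asymptotic statements. ∎

These minima are also minima of the network loss. Matrices of rank at most $r$ near $S\in\mathcal S(r;n)$ have rank exactly $r$. So every parameter vector representing a local minimum $S$ is a local minimum in parameter space.

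Moreover, the critical value at $S$ has gradient $2G_\kappa(T-S)$ as a function of $T$, and these gradients differ for different $S$. There is thus an open set of teachers with $M_\kappa(n,r)$ local minima of distinct values. At most one of them is global.

### 4.1 Minima that survive perturbation

Let $\varphi$ be continuous on a locally compact metric space. A *trap* is a nonempty open set $O$ with compact closure such that $\varphi>\min_{\overline O}\varphi$ on $\partial O$. We say that $\varphi$ *has $k$ traps* if it has $k$ traps with disjoint closures.

Each trap contains a local minimum, and each strict local minimum lies in arbitrarily small traps. Traps survive uniformly small perturbations of $\varphi$ on their closures. For a subspace $E\subset\mathbb R^n$, let $\mathcal P_r(E)$ be the set of positive semidefinite matrices of rank $r$ with range in $E$.

**Lemma 9.**

1. *Let $\varphi_0\ge0$ and $\varphi_1$ be continuous, and let $Y=\{\varphi_0=0\}$. If $\varphi_1|_Y$ has $k$ traps, then so does $L\varphi_0+\varphi_1+o(1)$ for large $L$. Here $o(1)$ is continuous and tends to zero uniformly on compact sets as $L\to\infty$.*
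2. *If $\|S\|_\kappa^2$ plus an affine function has $k$ traps on $\mathcal P_r(E)$, then $M_\kappa(n,r)\ge k$.*

*Proof.* For each trap $O\subset Y$, set
$$\widetilde O=\{x:\operatorname{dist}(x,O)<\min(\delta,\operatorname{dist}(x,Y\setminus O))\}.$$
For small $\delta$, these open sets have disjoint compact closures. They satisfy $O\subset\widetilde O$ and $\partial\widetilde O\cap Y\subset\partial_YO$.

Let $c=\min_{\overline O}\varphi_1$, and choose $c'>c$ with $\varphi_1>c'$ on $\partial_YO$. The compact set $\partial\widetilde O\cap\{\varphi_1\le c'\}$ misses $Y$, so $\varphi_0$ is bounded away from zero on it. For large $L$, we get $L\varphi_0+\varphi_1\ge c'$ on $\partial\widetilde O$, while the value $c$ is attained inside. The margin $c'-c$ absorbs the error term.

For the second claim, let $\Pi$ be the orthogonal projection onto $E^\perp$. Apply the first claim with $\varphi_0=\langle\Pi,S\rangle$ on $\mathcal P_r(\mathbb R^n)$, which is open in $\mathcal S(r;n)$. This gives a loss $h_T$ with $k$ traps. A generic nearby teacher has a nondegenerate minimum in each. ∎

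**Remark 10.** For $\kappa<0$ and all $r\le n/2$, we also have $M_\kappa(n,r)\ge2^{\Omega(\sqrt n)}$. By [1], there is an $\ell\times k$ sign matrix, with $\ell\le n$ and $k=\Omega(\sqrt n)$, whose uniformly random row has 4-wise independent unbiased entries. Divide it by $\sqrt\ell$ and add zero rows to get an isometry $J:\mathbb R^k\to\mathbb R^n$. Formula (1) for random signs gives
$$\|JXJ^T\|_\kappa^2=(1+\kappa/\ell)\,\|X\|_{\kappa'}^2,\qquad\kappa'=\frac{-2\kappa}{\ell+\kappa}>0.$$
If $r\le k/2$, Lemma 9 transfers the $2^{k-r}$ positive semidefinite minima found above for $\kappa'$. If $r>k/2$, use $\binom nr\ge2^r$.

### 4.2 Building blocks

The first ingredient is a plane on which a single neuron can have a whole ellipse of minima. It is essential that this ellipse is not a circle.

**Lemma 11.** *Let $(\omega,\nu)=(2,\kappa)$ with $-2<\kappa<0$, or let $(\omega,\nu)=(0,1)$. There are orthonormal $e,f\in\mathbb R^4$ and $\gamma_1,\gamma_2>0$ such that, for all $v=se+tf$,*
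$$\omega\|v\|^4+\nu\sum_av_a^4=\gamma(v)^2,\qquad\gamma(v):=\gamma_1s^2+\gamma_2t^2.$$
*We have $\gamma_1>\gamma_2$ in the first case and $\gamma_1<\gamma_2$ in the second. Moreover $\sum_ae_a^3f_a=0$, $c:=\sum_ae_a^2f_a^2>0$, and $\gamma_1\gamma_2=\omega+3\nu c$.*

*Proof.* Take $e=(\sqrt p,\sqrt p,\sqrt{1-p},\sqrt{1-p})/\sqrt2$ and $f=(1,-1,0,0)/\sqrt2$. Then $c=p/2$. With $q=\frac12-p+p^2$, the quartic is
$$(\omega+\nu q)s^4+2(\omega+3\nu p/2)s^2t^2+(\omega+\nu/2)t^4.$$
Its coefficients are positive for $0<p<1/3$. It is therefore a square if
$$(\omega+\nu q)(\omega+\nu/2)-(\omega+3\nu p/2)^2=0.$$
The left side equals $\nu(\omega+\nu/4)$ at $p=0$ and $-\frac29\nu(\omega+\nu/2)$ at $p=1/3$. These have opposite signs, so there is a root in between. Since $q<1/2$ at this root, $\gamma_2-\gamma_1$ has the sign of $\nu$. ∎

The second ingredient splits the ellipse into many isolated minima. The geometric spacing of its scales is borrowed from Wilson's logarithmic discretization [15].

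**Lemma 12.** *Given $K\ge1$ and $\delta>0$, there are $\eta_1,\dots,\eta_K\in(0,\delta)$ such that*
$$F(x)=\sum_{j=1}^K\frac{(x+\eta_j)^2}{x^2+\eta_j^2}$$
*has at least $K$ strict local maxima in $(0,\delta)$.*

*Proof.* For $x>0$ we have $F(x)=K+\sum_j\operatorname{sech}(\log(x/\eta_j))$. Put $\eta_j=\exp(-jL)$. As $L\to\infty$, the function $F(\eta_j\exp u)-K$ tends to $\operatorname{sech}u$ uniformly on $[-1,1]$. For large $L$, each of these $K$ disjoint intervals of $x$ lies in $(0,\delta)$ and contains a local maximum. These maxima are strict because $F$ is a nonconstant rational function. ∎

## 5 Conclusions

Among centered i.i.d. distributions with $\kappa>-2$, the simple landscape of the Gaussian Eckart-Young Theorem holds for all generic teachers only at Gaussian kurtosis. For every other kurtosis, we described the critical points of diagonal teachers and found the growth rate of the maximal number of critical points at every width. We also found the order of $\log M_\kappa(n,r)$ for positive $\kappa$ at every width, and for negative $\kappa$ at proportional widths.

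Some questions remain open. We have not determined the order of $\log M_\kappa(n,r)$ when $\kappa<0$ and $m=o(n)$, or its leading constant in the other cases. Our counts are maxima over teachers. They are attained on open sets, but those sets may be small, and it would be interesting to obtain the counts for random teachers.

## A Proofs of the Bounds on Local Minima

### A.1 Negative excess kurtosis: proof of (8)

We may assume $b\ge1$. Since $r+4b\le n$, we can choose the following vectors on disjoint sets of coordinates:

- copies $(e_i,f_i)$, for $i\le b$, of the pair from Lemma 11 with $(\omega,\nu)=(2,\kappa)$;
- coordinate vectors $e_{b+1},\dots,e_r$;
- coordinate vectors $g_1,\dots,g_b$.

Let $E_0$ be the span of all $e_i$ and $f_i$, and let $E_1$ be the span of the $g_j$.

**A manifold of minima.** Put $\sigma=1/\gamma_1$ and
$$A_0=\sum_{i\le b}(\gamma_1e_ie_i^T+\gamma_2f_if_i^T)+(2+\kappa)\sigma\sum_{i>b}e_ie_i^T,$$
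$$\psi(S)=2\|S\|^2+\kappa\|d(S)\|^2-2\langle A_0,S\rangle.$$
Let $Y\subset\mathcal P_r(E_0)$ be the $b$-dimensional connected manifold of matrices
$$\sum_{i\le b}v_iv_i^T+\sigma\sum_{i>b}e_ie_i^T,\qquad v_i=s_ie_i+t_if_i,\quad\gamma(v_i)=1,\quad s_i>0.$$
The ratios $x_i=t_i/s_i$ are coordinates on $Y$. Let $S_0=\sigma\sum_ie_ie_i^T$ be the point $x=0$.

Apply Lemma 1 in $E_0$. The matrix $Z$ is the compression to $E_0$ of $A_0-2S-\kappa\operatorname{diag}(d(S))$. On $Y$ it preserves each plane $\operatorname{span}(e_i,f_i)$ and kills $e_i$ for $i>b$. It also kills $v_i$, because $v_i$ minimizes $\psi(vv^T)=\gamma(v)^2-2\gamma(v)$ on its plane. So every point of $Y$ is critical for $\psi$.

At $S_0$ we have
$$Z=(\gamma_2-\kappa\sigma c)\sum_if_if_i^T=\sigma(2+2\kappa c)\sum_if_if_i^T.$$
For a tangent vector $X$, put $R_{ij}=e_i^TXe_j$ and $Q_{ij}=f_i^TXe_j$. Since $\sum_ae_a^3f_a=0$ in Lemma 11,
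$$\|d(X)\|^2\le\sum_iR_{ii}^2+4c\sum_{i\le b}Q_{ii}^2.$$
As $\kappa<0$, it follows that
$$H(X)=2\|R\|^2-4\kappa c\|Q\|^2+\kappa\|d(X)\|^2\ \ge\ (2+\kappa)\|R\|^2+4|\kappa|c\sum_{i\ne j}Q_{ij}^2.$$
The Hessian is thus positive semidefinite with nullity at most $b$. Its kernel must be the tangent space of $Y$. By the Morse-Bott lemma, $S_0$ has a neighborhood $\mathcal U\subset\mathcal P_r(E_0)$ on which $\psi\ge\psi(S_0)$, with equality exactly on $Y\cap\mathcal U$. We shrink $\mathcal U$ so that the matrix $(e_i^TSe_j)$ is positive definite on it.

**Splitting the manifold.** Choose $0<\delta<1$ so that the points of $Y$ with $x\in(0,\delta)^b$ lie in $\mathcal U$. Apply Lemma 12 with $K=b$. Assigning $b$ distinct strict local maxima of $F$ to $x_1,\dots,x_b$, in any order, gives $b!$ points of $Y\cap\mathcal U$. They all have the same trace, which we call $\tau$.

Since $\gamma_1>\gamma_2$, there are $\mu_j\in(0,\sigma)$ with $(1-\mu_j\gamma_1)/(1-\mu_j\gamma_2)=\eta_j^2$. On $Y$ we then have
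$$\|v_i\|^2-\mu_j=(1-\mu_j\gamma_2)(t_i^2+\eta_j^2s_i^2)>0. \tag{9}$$
Put $w_j=\sqrt{1-\mu_j\gamma_2}\,\sum_{i\le b}(f_i+\eta_je_i)$ and
$$\Phi_\varepsilon(S)=\psi(S)-\psi(S_0)+(\operatorname{tr}S-\tau)^2-4\sum_j\big(\mu_j\,g_j^TSg_j+2\varepsilon\,g_j^TSw_j\big).$$
This is $\|S\|_\kappa^2$ plus an affine function.

Each $S\in\mathcal U$ factors uniquely as $VV^T$, where $V\in\mathbb R^{n\times r}$ and the matrix with rows $e_i^TV$ is symmetric positive definite. Let $U\in\mathbb R^{n\times r}$ have columns in $E_1$, and put $U_j=U^Tg_j$. For $\varepsilon>0$, the map
$$(S,U)\mapsto(V+\varepsilon U)(V+\varepsilon U)^T$$
is a homeomorphism onto an open subset of $\mathcal P_r(E_0\oplus E_1)$. Since $E_0$ and $E_1$ use disjoint coordinates, in this chart $\Phi_\varepsilon=\varphi_0+4\varepsilon^2\varphi_1+O(\varepsilon^4)$ uniformly on compact sets, where
$$\varphi_0=\psi(S)-\psi(S_0)+(\operatorname{tr}S-\tau)^2\ge0,$$
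$$\varphi_1=\sum_j\big(U_j^T(V^TV-\mu_jI)U_j-2U_j^TV^Tw_j\big)+\tfrac12(\operatorname{tr}S-\tau)\|U\|^2.$$

On the zero set of $\varphi_0$ we have $S\in Y$ and $\operatorname{tr}S=\tau$. The columns of $V$ are then the orthogonal vectors $v_i$ for $i\le b$ and $\sqrt\sigma e_i$ for $i>b$. By (9), $\varphi_1$ is a strictly convex quadratic in $U$, with minimum
$$-\sum_{i,j\le b}\frac{(w_j\cdot v_i)^2}{\|v_i\|^2-\mu_j}=-\sum_{i\le b}F(x_i).$$
The $b!$ chosen points therefore give strict local minima of $\varphi_1$ on this zero set. By Lemma 9(1), $\Phi_\varepsilon$ has $b!$ traps for small $\varepsilon$. Lemma 9(2) now gives (8). ∎

### A.2 Positive excess kurtosis: proof of (7)

**A local model.** Let $P=I_r\oplus0$. For symmetric $R$ and $V\in\mathbb R^{(n-r)\times r}$, consider
$$S=\begin{pmatrix}I+\varepsilon^2R&\varepsilon V^T\\ \varepsilon V&\varepsilon^2V(I+\varepsilon^2R)^{-1}V^T\end{pmatrix}.$$
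For small $\varepsilon$, this is a chart of $\mathcal P_r(\mathbb R^n)$ on any given bounded open set of pairs $(R,V)$. Put $\Gamma=V^TV$. Expanding gives
$$\|S-I\|^2=n-r+\varepsilon^4\|R+\Gamma\|^2+O(\varepsilon^6),\qquad\operatorname{tr}S-r=\varepsilon^2\operatorname{tr}(R+\Gamma)+O(\varepsilon^4).$$
The function
$$2\|S-I\|^2-2(n-r)+(\operatorname{tr}S-r)^2+\kappa\|d(S-P)\|^2$$
is $\|S\|_\kappa^2$ plus an affine function. After division by $\varepsilon^4$, it converges locally uniformly to
$$\langle R+\Gamma,G_0(R+\Gamma)\rangle+\kappa\|d(R)\|^2+\kappa\|d(VV^T)\|^2. \tag{10}$$
Here and in the next paragraph, $G_0$ and $G_\kappa$ act on $r\times r$ matrices. The rescaled blocks of $S-P$ converge to $R$, $V$ and $VV^T$. By changing the affine function, we may thus add to (10) any linear function of these three matrices.

Add $2\langle C,R\rangle$, with $C$ symmetric, and minimize over $R$. Up to a constant, the terms involving $R$ become
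$$\langle\Gamma,(G_0-G_0G_\kappa^{-1}G_0)\Gamma\rangle-2\langle G_0G_\kappa^{-1}C,\Gamma\rangle.$$
The second term is an arbitrary linear function of $\Gamma$. The operator in the first term vanishes on matrices with zero diagonal. On diagonals it acts by
$$\kappa\Omega(\Omega+\kappa I)^{-1}=\frac{2\kappa}{2+\kappa}I+\beta\mathbf 1\mathbf 1^T,\qquad\Omega=2I+\mathbf 1\mathbf 1^T,$$
for some $\beta>0$. We are left with
$$\kappa\|d(VV^T)\|^2+\frac{2\kappa}{2+\kappa}\|d(V^TV)\|^2+\beta\|V\|^4$$
plus an arbitrary linear function of $V$, $VV^T$ and $V^TV$.

Transpose $V$ if $r>n/2$, and divide by a positive constant. The function then has the form
$$\|d(VV^T)\|^2+\Theta(d(V^TV))+\ell(V,VV^T,V^TV),\qquad V\in\mathbb R^{(n-m)\times m}, \tag{11}$$
where $\Theta$ is a fixed positive semidefinite quadratic form and the linear function $\ell$ is free.

Before minimization, the function differs from its reduced form by a positive definite quadratic form in $R-R^*(V)$, where $R^*(V)$ is the minimizer. A trap of (11) times a ball in $R-R^*(V)$ is thus a trap, and it persists for small $\varepsilon$. By Lemma 9(2), it suffices to choose $\ell$ so that (11) has as many traps as (7) asserts.

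**One component.** Let $K=m-1$, and take the plane of Lemma 11 with $(\omega,\nu)=(0,1)$. Apply Lemma 12 with $\delta=\sqrt{\gamma_1/\gamma_2}$. There are $\mu_j>1/\gamma_1$ with $(\mu_j\gamma_1-1)/(\mu_j\gamma_2-1)=\eta_j^2$. For $v=se+tf$ with $\gamma(v)=1$, we have
$$\mu_j-\|v\|^2=(\mu_j\gamma_2-1)(t^2+\eta_j^2s^2)>0. \tag{12}$$
Put $w_j=\sqrt{\mu_j(\mu_j\gamma_2-1)}\,(\eta_jf-e)$. For a $4\times m$ matrix $W$ with columns $v,u_1,\dots,u_K$ in the plane, and a new small parameter $\epsilon$, define
$$\psi(W)=\|d(WW^T)\|^2-2\gamma(v)+\sum_j\big(4c\mu_j\|u_j\|^2-2\gamma(u_j)-8c\epsilon\,w_j\cdot u_j\big).$$
After replacing $u_j$ by $\epsilon u_j$, we get $\psi+1=(\gamma(v)-1)^2+\epsilon^2\varphi_1+O(\epsilon^4)$, with
$$\varphi_1=\sum_j\Big(2\sum_av_a^2(u_j)_a^2-2\gamma(u_j)+4c\mu_j\|u_j\|^2-8c\,w_j\cdot u_j\Big).$$

Let $\gamma(\cdot,\cdot)$ be the bilinear form of $\gamma$, and let $v^\perp=sf-te$. Polarizing Lemma 11, and using Lagrange's identity with $\gamma_1\gamma_2=3c$, gives
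$$3\sum_av_a^2u_a^2=\gamma(v)\gamma(u)+2\gamma(v,u)^2=3\gamma(v)\gamma(u)-6c\,(v^\perp\cdot u)^2.$$
On the ellipse $\gamma(v)=1$, therefore,
$$\varphi_1=4c\sum_j\big(\mu_j\|u_j\|^2-(v^\perp\cdot u_j)^2-2w_j\cdot u_j\big).$$
By (12), this is strictly convex in the $u_j$. For $s>0$, its minimum over them is
$$-4c\sum_j\frac1{\mu_j}\Big(\|w_j\|^2+\frac{(w_j\cdot v^\perp)^2}{\mu_j-\|v\|^2}\Big)=\text{const}-4c\,F(t/s).$$
By Lemmas 12 and 9(1), we can fix $\epsilon$ so that $\psi$ has $K$ traps $O_1,\dots,O_K$. Choose a minimizer $W_k$ of $\psi$ in each $O_k$.

**Many components.** Let $b=\lfloor(n-m)/4\rfloor$. Consider the matrices $V$ formed by stacking $b$ matrices $V_1,\dots,V_b$ with columns in the plane, followed by zero rows. They are the zero set of $\langle\Pi,VV^T\rangle$ for an orthogonal projection $\Pi$. This penalty is an admissible term in $\ell$, so by Lemma 9(1) it suffices to find traps among these matrices.

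For any $q\in\mathbb R^m$, we can choose $\ell$ so that (11) restricts, up to a constant, to
$$\sum_{i=1}^b\psi(V_i)+\Theta\Big(\sum_{i=1}^bd(V_i^TV_i)-q\Big). \tag{13}$$
The first sum has the $K^b$ traps $O_{k_1}\times\dots\times O_{k_b}$, with minimizers $(W_{k_1},\dots,W_{k_b})$.

At such a minimizer, $\sum_id(V_i^TV_i)$ depends only on the multiset $\{k_1,\dots,k_b\}$. There are $\binom{b+K-1}b\le2^n$ multisets, so some value $q$ is shared by at least $2^{-n}K^b$ minimizers. For this $q$, the second term of (13) is nonnegative and vanishes at those minimizers. Their traps thus remain traps of (13), which proves (7). ∎
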